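# Nested Orbital Branching and the Limits of Variable Fixing by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified orbital branching fixes half of an orbit in both children of a node, provided that every permutation of the orbit is a symmetry. We determine how much of this strength is available for other groups. We consider branching schemes that only fix variables and whose validity follows from one given permutation group on $N$ binary variables. Suppose that the group does not induce the alternating group on more than $d$ disjoint sets of variables. We show that a scheme that fixes half of the variables at every leaf needs at least $2^{N/d^{\log^* d+O(1)}}$ leaves. This bound, including the iterated logarithm, is attained by iterated wreath products. We prove similar bounds for every smaller fraction of the variables. For iterated wreath products of symmetric groups of odd degrees we also find the strongest balanced two-way branching. It solves in one branch a problem on which orbital and modified orbital branching, given the same group, need $2^{\Omega(\sqrt N)}$ leaves.

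## 1 Introduction

Many methods for symmetric mixed-integer linear programs (MILPs) use symmetry to fix variables or to discard subproblems. Examples are isomorphism pruning [8], orbital branching [11] and orbitopal fixing [7, 2]; see [4] for a common framework. Ostrowski, Anjos and Vannelli [10] observed that if the symmetry group induces all permutations of an orbit $\{x_1,\dots,x_m\}$, then one may branch on

$$x_1=\dots=x_b=1\quad\vee\quad x_b=\dots=x_m=0. \tag{1}$$

This is *modified orbital branching*. With two children it fixes $m/2$ variables in each, which takes $2^{m/2}$ leaves without symmetry. The hypothesis is strong, however, and it is natural to ask how far it can be weakened.

To see what is at stake, consider the following relative of Jeroslow's problem [6], for $1\le k\le N$:

$$\sum_{j=1}^N y_j\le\frac{k-1}{2},\qquad -y_j\le x_j-\frac12\le y_j,\qquad x\in\{0,1\}^N,\ y\in\mathbb R^N. \tag{2}$$

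The problem is infeasible, and a subproblem has an infeasible LP relaxation exactly when at least $k$ of the $x_j$ are fixed. Suppose that the solver is given a group $G$ of symmetries. Let $\tau(G,k)$ be the least number of subproblems, each fixing at least $k$ variables, that together contain a representative of every $G$-orbit of $\{0,1\}^N$. This is the least number of leaves with which variable fixing, justified by $G$, solves (2). It is also a lower bound for every MILP in which at least $k$ variables must be fixed before a subproblem can be pruned on grounds other than symmetry.

We know of two earlier general bounds on $\tau$. The counting argument that Erdős [5] used for Ramsey numbers gives $\tau(G,k)\ge2^k/|G|$. This says nothing when $|G|\ge 2^N$, which already happens when the variables come in interchangeable sets of four. The second bound concerns $k=N$, where $\tau$ is the number of orbits of 0/1 vectors. Babai and Pyber [1] proved that $\tau(G,N)\ge2^{cN/d}$ if $G$ has no alternating composition factor of degree above $d\ge4$; see Yang [12] for sharp constants in a special case. This does not bound $\tau(G,N/2)$, since a single subproblem can contain exponentially many orbits.

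In this paper we treat all $k\le N/2$. Our parameter is the *width* of $G$, the largest number of disjoint sets of variables on which $G$ induces all even permutations. For the column symmetry of an orbitope with at least four columns, it is the number of columns. The main result (Theorem 5.1) is that every group of width at most $d$ satisfies

$$\log\tau(G,2^{-\ell}N)\ \ge\ N\big/d^{\,\log^*d+\ell+O(\ell^{2/3}+\ell/\sqrt{\log d})}\qquad(\ell\ge1).$$

For all $d\ge4$ and $\ell\ge1$ there are arbitrarily large groups of width $d$ (Theorem 5.2) with

$$\log\tau(G,2^{-\ell}N)\ \le\ N\big/d^{\,\log^*d+\ell-7}.$$

Thus the exponent is determined up to an additive constant for fixed $\ell$, and the coefficient of $\ell$ is asymptotically exact as $d$ and $\ell$ both grow. One might expect that fixing half of the variables with at most $N$ leaves requires width $N^{\Omega(1)}$. The correct threshold is $N^{1/(\log^*N+O(1))}$.

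We also study single branchings. A nested form of (1) is valid for wreath products, and it can be exponentially stronger than (1). An inequality of Kraft type shows that, when all the degrees are odd, no two-way branching justified by the group fixes more variables in both children.

Section 2 describes the model and the group theory that we use. Section 3 introduces nested orbital branching, and Section 4 bounds the strength of a single branching. Section 5 proves the bounds for whole trees. Section 6 contains concluding remarks.

## 2 Symmetry and Covers

### 2.1 Background on Symmetry

Logarithms written $\log$ have base 2. Put $T(0)=1$ and $T(i+1)=2^{T(i)}$, and let $\log^*d$ be the least $i$ with $T(i)\ge d$. The *degree* of a permutation group is the number of points on which it acts.

Let $H$ and $P$ be permutation groups of degrees $n$ and $m$. The *wreath product* $H\wr P$ acts on $m$ *blocks* of $n$ variables. It applies an arbitrary element of $H$ to each block and permutes the blocks by an element of $P$. The operation is associative.

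The *width* of $G$ is the largest $m$ for which there are $m$ pairwise disjoint nonempty sets of variables, and a subgroup of $G$ that permutes these sets and induces every even permutation of them. For $d\ge4$ the group $S_d\wr\dots\wr S_d$ has width $d$. Indeed, $A_m$ is simple for $m\ge5$, so it can be a quotient of a subgroup of this group only if $m\le d$.

We use two published results.

- After renaming the variables, every transitive group $G$ is a subgroup of some $P_1\wr\dots\wr P_h$. Here each $P_i$ is a primitive group of degree at least 2, induced by a subgroup of $G$ on a family of disjoint sets of variables. This is the usual embedding theorem for imprimitive groups, applied repeatedly [3, Chapter 1].
- A primitive group of degree $m$ that does not contain $A_m$ has order less than $50m^{\sqrt m}$ (Maróti [9, Corollary 1.1]).

We call the $P_i$ *components*. A product $P_1\wr\dots\wr P_h$ is *$d$-admissible* if each component, of degree $m_i\ge2$, has $m_i\le d$ or $|P_i|\le2^{m_i^{0.55}}$. Throughout, $d_0$ is a sufficiently large absolute constant. By the two results above, for $d\ge d_0$ every transitive group of width at most $d$ is contained in a $d$-admissible group.

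In either case a component has order at most $d^{m_i-1}$. Induction on $h$ shows that

$$\text{a $d$-admissible group of degree $M$ has order at most } d^{M-1}. \tag{3}$$

### 2.2 Covers

A *pattern* $\rho=(F_0,F_1)$ is a pair of disjoint sets of variables, to be fixed to zero and to one. Its *size* is $|\rho|=|F_0|+|F_1|$, and its *density* is its size divided by the number of variables. It *fits* $x\in\{0,1\}^N$ under $G$ if some $\pi(x)$, $\pi\in G$, is zero on $F_0$ and one on $F_1$.

A *$G$-cover* is a set of patterns such that every $x$ is fitted by one of them. Thus $\tau(G,k)$ is the least cardinality of a $G$-cover whose patterns all have size at least $k$. Enlarging $G$ can only make more patterns fit.

Every $G$-cover is a valid multiway branching for every MILP with symmetry group containing $G$. Conversely, consider a branch-and-bound tree that only fixes variables, and whose symmetry reductions keep a representative of every $G$-orbit of $\{0,1\}^N$. Its leaves, other than those discarded by symmetry, form a $G$-cover. A fixing deduced from the LP is counted here as a branching with one pruned child. This includes the branching, fixing and pruning methods named in the introduction when they are run with $G$ and its subgroups, under any branching rule.

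The model does not include inequalities added to the LP, or symmetries of subproblems that lie outside $G$. The second restriction is needed. If a new cyclic group on the free variables may be used at every node, then orbital branching solves (2) with $k+1$ leaves.

A pattern for $H\wr P$ consists of one pattern $\rho_j$ in each block. We call these its *parts*. The pattern fits $x$ exactly when there is a $\pi\in P$ such that each $\rho_j$ fits block $\pi(j)$ of $x$ under $H$.

## 3 Nested Orbital Branching

Index the variables of $W=S_{m_1}\wr\dots\wr S_{m_h}$ by tuples $j=(j_1,\dots,j_h)$ with $1\le j_i\le m_i$. Choose integers $1\le b_i\le m_i$. *Nested orbital branching* uses the disjunction

$$x_j=1\ \text{ whenever } j_i\le b_i\ \forall i\quad\vee\quad x_j=0\ \text{ whenever } j_i\ge b_i\ \forall i. \tag{4}$$

For $h=1$ this is (1). The two sides are the minimal certificates of a recursive threshold function, so the validity of (4) is a familiar fact about such functions.

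**Theorem 3.1** *The two patterns in (4) form a $W$-cover. Their sizes are $\prod_ib_i$ and $\prod_i(m_i-b_i+1)$.*

**Proof:** By induction on $h$, each of the $m_h$ outer blocks is fitted by the left or the right pattern of depth $h-1$. Either at least $b_h$ blocks are fitted by the left pattern, or at least $m_h-b_h+1$ are fitted by the right one. Move these blocks to the first or the last positions, respectively. □

**Example 3.1** *Consider $d$ identical plants, each with $d$ identical generators, where $d$ is odd. The group $S_d\wr S_d$ acts on the $N=d^2$ on/off variables of one time period. With $b_1=b_2=(d+1)/2$, both children in (4) fix more than $N/4$ of these variables.*

The disjunction in this example cannot be imitated by a small tree of the earlier ones. Recall that orbital branching on an orbit $O$ fixes one variable of $O$ to one in the first child, and all of $O$ to zero in the second. We also allow zero and one to exchange roles.

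**Theorem 3.2** *Let $d$ be odd, $N=d^2$, $W=S_d\wr S_d$ and $k=(d+1)^2/4$. Nested orbital branching solves (2) with two leaves. Consider a tree for (2) whose leaves all have infeasible relaxations. Suppose that each node uses orbital or modified orbital branching, with respect to some subgroup of $W$ that preserves the node's sets $F_0$ and $F_1$. Then the tree has at least $2^{\sqrt N/72}$ leaves.*

**Proof:** The first claim follows from Theorem 3.1.

The *state* of a block is the pair formed by its numbers of variables fixed to zero and to one. All blocks that meet a branching orbit $O$ have the same state, which we call the state of the branching. Call the branching *large* if $|O|>8d$, and *small* otherwise.

If a subgroup of $W$ induces all permutations of $O$, then $O$ lies in one block or meets every block at most once. In both cases $|O|\le d$. Hence a large branching is an ordinary orbital branching, and its orbit meets at least nine blocks.

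Walk down from the root. At a large branching take the child that fixes one variable, and at a small branching toss a fair coin. Suppose that a leaf is reached after $t$ tosses.

Call a state *used* if it was the state of a large branching on the walk. Just after the last large branching with a given state, at least eight blocks have that state. They keep it to the end unless a later small branching has that state. So at most $d/8+t$ states are used.

Each large branching moves a block out of a used state, and a block never returns to a state. There are therefore at most $d(d/8+t)$ large branchings. Counting the fixed variables at the leaf gives

$$d^2/4<k\le d(d/8+t)+8dt,$$

so $t>d/72$. Every leaf is thus reached with probability at most $2^{-d/72}$. □

To make $W$ the whole symmetry group of the formulation, add to (2) one continuous variable for each block, equal to the sum of that block. This does not affect the proof.

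## 4 Strength of a Single Branching

We now show that the balanced form of (4) is best possible for odd degrees. Put

$$\theta(d)=\frac{\log((d+1)/2)}{\log d}.$$

The function $s\mapsto\log((2^s+1)/2)$ is convex and vanishes at 0, so $\theta$ is nondecreasing. It tends to 1 as $d\to\infty$.

**Theorem 4.1** *Suppose that either*

*(a) $G\le S_{m_1}\wr\dots\wr S_{m_h}$ and $\kappa=\prod_i\frac{m_i+1}{2}$, or*

*(b) $G$ has degree $N$ and width at most $d$, where $d\ge d_0$, and $\kappa=N^{\theta(d)}$.*

*Then every $G$-cover $\mathcal C$ satisfies*

$$\sum_{\rho\in\mathcal C}\frac{\kappa}{\kappa+|\rho|}\ge1. \tag{5}$$

*In particular, a cover with two patterns $\rho,\rho'$ has $|\rho|\,|\rho'|\le\kappa^2$.*

When all $m_i$ are odd, (4) with $b_i=(m_i+1)/2$ fixes exactly $\kappa$ variables in each child. So (a) is then tight for the full wreath product, and (b) is tight when $d$ is odd and $N$ is a power of $d$.

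Call a random 0/1 vector *$\kappa$-resistant* for a group if every pattern $\rho$ fits it with probability at most $\kappa/(\kappa+|\rho|)$. Such a vector gives (5) by the union bound. A fair bit is 1-resistant for the group of degree 1. We extend it one component at a time.

### 4.1 Symmetric Components

**Lemma 4.1** *If $H$ has a $\kappa$-resistant vector $X$, then $H\wr S_m$ has a $\frac{m+1}{2}\kappa$-resistant vector.*

**Proof:** Draw independent copies $X',X''$ of $X$ and a uniform $t\in\{0,\dots,m\}$. Put $X'$ in the first $t$ blocks and $X''$ in the others.

Let $\rho$ have parts $\rho_1,\dots,\rho_m$, and let $p$ be the probability that it fits. Let $\rho_0$ be the empty pattern, and let $p_i$ be the probability that $\rho_i$ fits $X$. Number the parts so that $p_1$ is smallest. If $p_1=0$ then $p=0$, so assume that $p_1>0$. Below, $\operatorname{avg}$ denotes the average over $i=0,\dots,m$.

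Fix $X'$ and $X''$. If some part fits neither, then $\rho$ does not fit for any $t$. Otherwise, if $c$ of the $m$ parts fit both, then $\rho$ fits for exactly $c+1$ values of $t$. This is the number of $i\in\{0,\dots,m\}$ for which $\rho_i$ fits both. Hence

$$p\le\operatorname{avg}\ \Pr[\rho_i\text{ fits both, and }\rho_1\text{ fits at least one}].$$

Let $r_i\le p_1$ be the probability that $\rho_i$ and $\rho_1$ both fit $X$. The $i$th term equals $p_i^2-(p_i-r_i)^2$, which is at most $p_1(2p_i-p_1)$.

We finish as in the usual proof of the Kantorovich inequality. Put

$$A=\operatorname{avg}\,(2p_i-p_1),\qquad B=\operatorname{avg}\,(2p_1/p_i-p_1).$$

Both are positive, and

$$A+B=2-2\operatorname{avg}\big[(1-p_i)(1-p_1/p_i)\big]\le2.$$

So $AB\le1$, and $p\le p_1A\le p_1/B$. Since $1/p_i\ge1+|\rho_i|/\kappa$,

$$\frac{B}{p_1}=\operatorname{avg}\Big(\frac2{p_i}-1\Big)\ge1+\frac{2|\rho|}{(m+1)\kappa}.\qquad\square$$

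### 4.2 Components of Small Order

**Lemma 4.2** *Let $P$ have sufficiently large degree $m$, and let $|P|\le2^{m^{0.55}}$. If $H$ has a $\kappa$-resistant vector $X$, then $H\wr P$ has an $m^{0.96}\kappa$-resistant vector.*

**Proof:** Put $w=\lfloor m^{0.1}\rfloor$ and $\eta=w^{-1/2}$. With probability $\eta$, put one copy of $X$ in all the blocks. Otherwise draw $w$ independent copies, and let each block choose one of them uniformly and independently.

Let $\rho$ be nonempty and let $p$ be the probability that it fits. Put $u_j=|\rho_j|/\kappa$. Let $u$ be the mean of the $u_j$, and let $u_1$ denote the largest. It suffices to prove

$$\sqrt w\,u\,p\le100(1-p), \tag{6}$$

because $\sqrt w\,u/100\ge|\rho|/(m^{0.96}\kappa)$ for large $m$.

Let $p_1$ be the probability that $\rho_1$ fits $X$, and let $f$ be the probability that some part does not fit $X$. Then

$$p\le wp_1,\qquad 1-p\ge\eta f,\qquad f\ge1-p_1\ge u_1p_1.$$

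If $u\le u_1/w^2$, these give $\sqrt w\,up\le\eta u_1p_1\le1-p$, and (6) holds.

So assume that $u>u_1/w^2$. Then $J=\{j:u_j\ge u/2\}$ has at least $m/(2w^2)$ elements. Call a value of $X$ *bad* if at least $|J|/w$ of the parts indexed by $J$ do not fit it. Let $\beta$ be the probability that $X$ is bad, and put $y=(1-\beta)^w$.

Condition on the $w$ copies, and suppose that one of them is bad. For $\rho$ to fit, some $\pi\in P$ must send all the parts that do not fit this copy to blocks that did not choose it. This has conditional probability at most

$$|P|(1-1/w)^{|J|/w}\le|P|\,e^{-m/(2w^4)}\le w^{-2}. \tag{7}$$

*Case $u\ge6$.* Each part indexed by $J$ fits $X$ with probability at most $2/(2+u)$. If $X$ is not bad, more than half of these parts fit it. So $1-\beta\le4/(2+u)\le\min\{1/2,4/u\}$.

If $\rho$ fits, then $\rho_1$ fits one of the copies. Using (7) and $p_1\le1/u$, we get

$$p\le\eta p_1+y+w^{-2}\cdot wp_1\le\frac{\eta+8\cdot2^{-w}+1/w}{u}\le\frac{2\eta}{u}.$$

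Hence $\sqrt w\,up\le2$ and $p\le1/2$, which gives (6).

*Case $u<6$.* The expected fraction of the parts indexed by $J$ that do not fit $X$ is at least $u/(2+u)\ge u/8$. It is at most $\beta+f/w$. If $f\ge wu/16$, then $1-p\ge\sqrt w\,u/16$, and (6) holds.

Otherwise $\beta\ge u/16$. By (7),

$$p\le2\eta+y,\qquad 1-p\ge(1-\eta)(1-w^{-2})(1-y)\ge(1-y)/2.$$

Also $1-y\ge\beta$, and $1-y\ge w\beta(1-\beta)^{w-1}\ge w\beta y$. Therefore

$$\sqrt w\,up\le16\sqrt w\,\beta(2\eta+y)\le48(1-y)\le96(1-p).\qquad\square$$

We take $d_0$ so large that Lemma 4.2 applies for all $m\ge d_0$, and that $\theta(d_0)\ge0.96$. For $m\le d$ we have $(m+1)/2\le m^{\theta(d)}$. The two lemmas now give the following.

**Corollary 4.1** *For $d\ge d_0$, every $d$-admissible group of degree $n$ has an $n^{\theta(d)}$-resistant vector.*

**Proof of Theorem 4.1:** In case (a), apply Lemma 4.1 $h$ times. In case (b), the action of $G$ on each orbit has width at most $d$, so it has a $\kappa$-resistant vector by Corollary 4.1. Choose these vectors independently. The result is $\kappa$-resistant, since $\prod_i(1+s_i/\kappa)\ge1+\sum_is_i/\kappa$ for $s_i\ge0$.

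This proves (5). For two patterns, (5) rearranges to $|\rho|\,|\rho'|\le\kappa^2$. □

## 5 The Number of Leaves

Inequality (5) can give only polynomial lower bounds on the number of leaves. In this section we amplify it to an exponential bound. Write

$$R=R(d,\ell)=\ell^{2/3}+\ell/\sqrt{\log d}.$$

**Theorem 5.1** *There is an absolute constant $C$ such that, for all integers $d\ge2$ and $\ell\ge1$, every permutation group $G$ of degree $N$ and width at most $d$ satisfies*

$$\log\tau(G,2^{-\ell}N)\ge N\big/d^{\,\log^*d+\ell+CR}.$$

The plan is to put independent random vectors in blocks of suitable size, and to take a union bound over the permutations of the blocks. By (3), this works once dense patterns fit a block with probability below a suitable power of $1/d$. Starting from Corollary 4.1, each further layer of the group makes this probability exponentially smaller. That is the source of $\log^*d$.

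### 5.1 Amplification by Sampling

Let $X$ be a random vector for $H$, and let $w\le m$ be a positive integer. Divide the $m$ blocks of $H\wr S_m$ into $w$ fixed classes of at most $2m/w$ blocks each. Draw independent copies $X_1,\dots,X_w$ of $X$, and put $X_i$ in every block of class $i$. Call the result $X^{(w)}$.

**Lemma 5.1** *Let $\gamma,\delta>0$ with $ew\delta\le1$. Suppose that at least $\gamma m$ parts of $\rho$ each fit $X$ with probability at most $\delta$. Then $\rho$ fits $X^{(w)}$ under $H\wr S_m$ with probability at most $(ew\delta)^{\max\{1,\gamma w/2\}}$.*

**Proof:** Let $J$ index these parts. Put $c=2m/w$ and $s=|J|/c\ge\gamma w/2$. Define

$$Z_i=\min\big\{1,\ |\{j\in J:\rho_j\text{ fits }X_i\}|/c\big\},\qquad Z=\sum_iZ_i.$$

Class $i$ can receive at most $cZ_i$ of these parts. So if $\rho$ fits, then $Z\ge s$.

The $Z_i$ are independent, they lie in $[0,1]$, and $\mathbb EZ\le w\delta s$. Markov's inequality gives $\Pr[Z\ge s]\le w\delta$. For $\zeta=1/(w\delta)>1$ we also have $\mathbb E\,\zeta^Z\le e^{(\zeta-1)\mathbb EZ}\le e^s$, so $\Pr[Z\ge s]\le(ew\delta)^s$. The two bounds give the claim. □

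For $\alpha,K,\lambda>0$, call a random vector *$(\alpha,K,\lambda)$-hard* if every pattern of density $a>\alpha$ fits it with probability at most $e^{-\lambda a}/(Ka)$.

**Lemma 5.2** *Let $X$ be $(\alpha,K,\lambda)$-hard for $H$. Suppose that $\alpha<1/2$, $K\alpha\ge e^2w$ and $L\ge2\ln(1/\alpha)$. Then $X^{(w)}$ is $\big(2\alpha,\frac{K}{2eL},\frac{\lambda w}{2L}\big)$-hard for $H\wr S_m$.*

**Proof:** Let $\rho$ have density $a>2\alpha$, and let $\gamma(b)$ be the fraction of its parts with density at least $b$. Then $\int_\alpha^1\gamma(b)\,db\ge a-\alpha>a/2$, whereas $\int_\alpha^1\frac{a}{Lb}\,db\le a/2$. So some $b\in(\alpha,1]$ has $\gamma(b)\ge a/(Lb)$.

Put $s=\gamma(b)w/2$ and $z=ew/(Kb)$. Then

$$sb\ge\frac{wa}{2L},\qquad z\le\frac1e,\qquad z\le\frac{2eLs}{Ka}.$$

Apply Lemma 5.1 with $\delta=e^{-\lambda b}/(Kb)$. The probability that $\rho$ fits is at most

$$z^{\max\{1,s\}}e^{-\lambda bs}\le\frac{2eL}{Ka}\cdot s\,e^{1-\max\{1,s\}}\cdot e^{-\lambda wa/(2L)}.$$

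The middle factor is at most 1. □

### 5.2 The Lower Bound

**Lemma 5.3** *There are absolute constants $\ell_0$ and $C_1$ with the following property. Let $d\ge d_0$ and $\ell\ge\ell_0$ be integers, $\varepsilon=2^{-\ell}$, and $B=d^{\,\log^*d+\ell+C_1R}$. Every $d$-admissible group of degree $N$ has a random vector that each pattern of density at least $\varepsilon$ fits with probability at most $2^{-\varepsilon N/(2B)}$.*

**Proof:** Let the group be $P_1\wr\dots\wr P_h$, with component degrees $m_i$. If $N\le B$, take the all-zero or the all-one vector, each with probability $1/2$. A nonempty pattern fits at most one of them, which suffices. So assume that $N>B$. Call $P_i$ *low* if $m_1\cdots m_{i-1}\le B$, and put $\Delta=d/\varepsilon^3$.

*A low component of large degree.* Suppose that some low $P_i$ has degree $m>\Delta$. The group $Q=P_i\wr\dots\wr P_h$ permutes $M\ge N/B$ blocks. By admissibility and (3),

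$$\log|Q|\le\frac Mm\,(m^{0.55}+\log d)\le M(\varepsilon^{1.35}+\varepsilon^3)\le\varepsilon M/2.$$

Make each block all zero or all one, by independent fair coins. A pattern of density at least $\varepsilon$ meets at least $\varepsilon M$ blocks. It therefore fits with probability at most $|Q|2^{-\varepsilon M}\le2^{-\varepsilon M/2}$, as required.

From now on, all low components have degree at most $\Delta$.

*Forming layers.* Put

$$r=\Big\lceil\sqrt{\min\{\ell,\log d\}}\Big\rceil,\qquad w=8^{\lceil\ell/r\rceil},\qquad\alpha_0=\frac{\varepsilon}{2^{r+2}},\qquad K_0=\frac{e^2w(4e\ell)^r}{\alpha_0}.$$

Let $z_1=8/\varepsilon$ and $z_{i+1}=2^{z_i}$, and let $q$ be the first index with $z_q\ge\log(2d)$. Then $q\le\log^*d$ and $z_q\le\max\{8/\varepsilon,2d\}$. Since $z_{i+1}\ge z_i^2$, we also have $z_1\cdots z_q\le z_q^2$.

Consider the following sequence of $1+r+q$ *targets*:

$$v_0=(eK_0)^{1/(1-\theta(d))},\qquad\underbrace{w,\dots,w}_{r},\qquad z_1^3,\dots,z_q^3.$$

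We claim that the product of $\Delta v$ over all targets $v$ is at most $B$, if $C_1$ is large enough. Indeed,

$$\log(eK_0)=\ell+O(\ell/r+r\log\ell)=\ell+O(R),$$

and hence

$$\log_dv_0=\frac{\log(eK_0)}{\log(2d/(d+1))}=\ell+O(R).$$

The other targets have product at most $2^{6\ell}(16d/\varepsilon)^6=d^{O(R)}$. Finally, $r=O(\sqrt\ell)$ and $r+q=O(\sqrt{\log d})$, so

$$\log_d\Delta^{1+r+q}=(1+r+q)\Big(1+\frac{3\ell}{\log d}\Big)\le\log^*d+O(R).$$

This proves the claim.

Starting from $P_1$, collect consecutive components into *layers*, closing each layer as soon as its degree reaches its target. By the claim, the total degree used so far is at most $B<N$ whenever another component is needed. So that component exists and is low, and a layer with target $v$ has degree in $[v,\Delta v)$. All the layers together have degree at most $B$.

Replace each layer after the first by the full symmetric group of the same degree. This only enlarges the group. We now build the random vector layer by layer.

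*The first layer.* Its degree is some $n\ge v_0$. By Corollary 4.1 it has a vector that a pattern of density $a>0$ fits with probability at most $n^{\theta(d)}/(an)\le1/(eK_0a)$. This vector is $(\alpha_0,K_0,1)$-hard.

*The next $r$ layers.* Apply Lemma 5.2 at each of them, with $L=2\ell$. For large $\ell_0$ we have $L\ge2\ln(1/\alpha_0)$. Throughout, and also at the end, $K\alpha\ge K_0\alpha_0/(4e\ell)^r=e^2w$.

At the end $\alpha=\varepsilon/4$ and $\lambda=(w/(4\ell))^r$. Since $2^{\lceil\ell/r\rceil}\ge2^{\sqrt\ell/2}\ge4\ell$, we have $\lambda\ge\varepsilon^{-2}$. So a pattern of density above $\varepsilon/4$ now fits with probability at most $e^{-1/(4\varepsilon)}$. For large $\ell_0$ this is at most $e^{-2}z_1^{-3}$.

*The last $q$ layers.* Put $\beta_i=\varepsilon/4+\sum_{j<i}1/z_j$, so that $\beta_i\le\varepsilon/2$. Suppose that, before the $i$th of these layers, patterns of density above $\beta_i$ fit with probability at most $e^{-2}z_i^{-3}$. We have just shown this for $i=1$.

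Use Lemma 5.1 with $z_i^3$ copies. In a pattern of density above $\beta_{i+1}$, more than a fraction $1/z_i$ of the parts have density above $\beta_i$. Such a pattern therefore fits with probability at most $e^{-z_i^2/2}$. As $z_i\ge8$, this is at most $e^{-2}z_{i+1}^{-3}$, and the induction continues.

After the last layer, patterns of density above $\varepsilon/2$ fit with probability at most

$$e^{-z_q^2/2}\le2^{-z_1z_q/2}\le(2d)^{-4/\varepsilon}.$$

*The remaining components.* These permute $M\ge N/B$ blocks, in at most $d^M$ ways by (3). Put an independent copy of the vector just constructed in each block. A pattern of density at least $\varepsilon$ has at least $\varepsilon M/2$ parts of density above $\varepsilon/2$. By the union bound over the permutations of the blocks, it fits with probability at most $d^M(2d)^{-2M}\le2^{-M}$. □

**Proof of Theorem 5.1:** First let $d\ge d_0$ and $\ell\ge\ell_0$. The action of $G$ on each orbit lies in a $d$-admissible group. Apply Lemma 5.3 to each orbit with $\ell+1$ in place of $\ell$, so that $\varepsilon=2^{-\ell-1}$. Choose the resulting vectors independently.

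Consider a pattern of size at least $2\varepsilon N$. The orbits on which it has density at least $\varepsilon$ contain at least $\varepsilon N$ variables in total. So it fits with probability at most $2^{-\varepsilon^2N/(2B)}$. Some pattern of a cover always fits, and hence

$$\log\tau(G,2^{-\ell}N)\ge\varepsilon^2N/(2B).$$

Since $2/\varepsilon^2=d^{O(R)}$, this is the claimed bound.

In the remaining cases, apply this result with $\max\{d,d_0\}$ and $\max\{\ell,\ell_0\}$. If $d\ge d_0$, the exponent changes by $O(1)$. If $d<d_0$, the denominator is $2^{O(\ell)}$, while $R=\Omega(\ell)$. In both cases it is enough to increase $C$. □

### 5.3 A Matching Construction

The term $\ell$ in Theorem 5.1 is matched by nested orbital branching. The term $\log^*d$ is matched by a second operation, which loses almost no density but uses more patterns. It is the standard device of rounding a histogram.

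**Lemma 5.4** *Let $t\ge2$. If $H$ has a cover with at most $t$ patterns, all of density at least $a$, then $H\wr S_d$ has a cover with at most $2^{2t^2}$ patterns, all of density at least $(1-1/t)a$.*

**Proof:** Put $s=\lceil d/t^2\rceil$. Given $x$, assign to each block a pattern that fits it. Let $c_i$ blocks receive pattern $i$, and put $n_i=\lfloor c_i/s\rfloor$. Form the pattern that has pattern 1 in its first $sn_1$ blocks, pattern 2 in the next $sn_2$ blocks, and so on.

This pattern fits $x$, and it leaves at most $t(s-1)\le d/t$ blocks unassigned. It depends only on the $n_i$, whose sum is at most $t^2$. So at most $\binom{t^2+t}{t}\le2^{2t^2}$ patterns arise. □

**Theorem 5.2** *Let $d\ge4$, $\ell\ge1$, $q=\max\{0,\log^*d-5\}$ and $h\ge\ell-1+q$. Let $W$ be the wreath product of $h$ copies of $S_d$, of degree $N=d^h$. Then*

$$\log\tau(W,2^{-\ell}N)\le\frac{N\log d}{d^{\,\ell-1+q}}\le N\big/d^{\,\log^*d+\ell-7}.$$

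**Proof:** On the innermost $\ell-1$ components use (4) with all $b_i=\lceil d/2\rceil$. This gives two patterns of density at least $2^{1-\ell}$. For $\ell=1$ they are the two values of a single variable.

On each of the next $q$ components use Lemma 5.4. After $i$ steps there are at most $t_i$ patterns, where $t_0=4$ and $t_{i+1}=2^{2t_i^2}$. Since $\sum_i1/t_i\le1/2$, the density remains at least $2^{-\ell}$.

We have $8t_0^2\le T(4)$ and $8t_{i+1}^2\le2^{8t_i^2}$, so $t_i\le T(i+4)$ for all $i$. If $q>0$, this gives $t_q\le T(\log^*d-1)<d$. If $q=0$, then $t_q=4\le d$.

Thus at most $d$ patterns cover a block of $d^{\ell-1+q}$ variables. Take all combinations of them over the $N/d^{\ell-1+q}$ blocks. □

### 5.4 Consequences for Small Trees

The first consequence locates the width at which a small tree can fix half of the variables.

**Corollary 5.1** *There is a constant $C'$ such that, for large $N$, every group $G$ of degree $N$ with $\tau(G,N/2)\le N$ has width at least $N^{1/(\log^*N+C')}$. For infinitely many $N$ there is such a group of width at most $N^{1/(\log^*N-6)}$.*

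**Proof:** Let $d\le N$ be the width. Theorem 5.1 with $\ell=1$ gives $d^{\log^*N+O(1)}\ge N/\log N$, which implies the first claim.

For the second, take $d$ large, $\ell=1$ and $h=q$ in Theorem 5.2. Then $N=d^q$ and $\tau(W,N/2)\le d$. Since $N\le2^d$, we have $\log^*N\le\log^*d+1=q+6$. □

The second consequence concerns bounded width.

**Corollary 5.2** *Fix $d\ge2$, and let $N\to\infty$. For groups of degree $N$ and width at most $d$, every cover with $2^{N^{o(1)}}$ patterns contains a pattern of size at most*

$$N^{1-1/(\log d+C\sqrt{\log d})+o(1)}.$$

**Proof:** Let $k$ be the least size of a pattern; we may assume that $k\ge1$. Put $\ell=\lfloor\log(N/k)\rfloor+1$, so that $2^{-\ell}N\le k\le2^{1-\ell}N$. Theorem 5.1 gives $(\log^*d+\ell+CR)\log d\ge(1-o(1))\log N$. Hence $\ell\to\infty$, and $\ell(\log d+C\sqrt{\log d})\ge(1-o(1))\log N$. □

For comparison, one nested orbital branching for $S_d\wr\dots\wr S_d$ fixes at least $N^{1-1/\log d}$ variables in both children.

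## 6 Conclusion

Modified orbital branching extends to nested symmetric groups, and the extension can save an exponential number of nodes. For methods that fix variables on the strength of one given group, the bounds above show how much more is possible. For odd degrees, no two-way branching fixes more variables in both children than the nested one. Among groups of width $d\ge4$, the least number of leaves that fixes half of the variables is $2^{N/d^{\log^*d+O(1)}}$ when $N$ is a large power of $d$.

Two gaps remain. We have not determined the lower-order term in $\ell$ in Theorem 5.1. For a fixed width $d$, we also do not know the exact exponent in Corollary 5.2.
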